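# Optimal Policy-Space Search: Cover Pruning, Symmetries, and Bounded Non-Determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution to a fully-observable non-deterministic (FOND) planning task is a policy, and a natural objective is to map as few states as possible. Messa and Pereira proved that the best-first search AND\* stays sound, complete, and optimal when it prunes policies with equal domain and escape sets. We obtain these guarantees for a stronger rule, *cover pruning*, in which several expanded policies jointly replace a new one, up to state symmetries. On a task with $N$ reachable non-goal states and optimal size $k$, it expands at most $16(k+1)(N+1)^{2r+1}$ policies. Here $r$ is a branching number of the task, which is zero for classical tasks and need not be known. Domain-escape pruning can need $2^{\Omega(N)}$ expansions already for $r=1$. For blind search, no rule that prunes irrevocably from explored information achieves an exponent below $2r+1$. When actions have at most two outcomes, a different successor function lowers the exponent to $(1/3+\varepsilon)r+O_\varepsilon(1)$.

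**Keywords:** FOND Planning, Heuristic Search, Pruning, Symmetries, Parameterized Complexity

## 1. Introduction

An agent that cannot control the outcomes of its actions must prepare for each of them. In FOND planning, this preparation is a strong-cyclic policy, which leads to the goal provided that the environment is fair (Cimatti et al., 2003). Existing planners search for any such policy (Muise et al., 2024), for compact controllers (Geffner and Geffner, 2018), or for other kinds of solutions (Aminof et al., 2026). We study strong-cyclic policies that map the fewest states.

AND\* (Messa and Pereira, 2023) finds such policies by a best-first search over incomplete policies. Messa and Pereira (2026) give it two forms of duplicate detection. *Escape pruning* compares only the reached but unmapped states. It is the analogue of duplicate detection in A\* (Hart et al., 1968) and performs much better in their experiments, but it is incomplete and loses optimality. *Domain-escape pruning* also compares the mapped states, and their main theorem shows that it is sound, complete, and optimal. To our knowledge, that is the strongest pruning guarantee available for this problem. However, it distinguishes any two paths that visit different states.

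We strengthen that theorem. The future of a policy depends only on its escape set, on the mapped states to which it later returns, and on where those states lead. A policy can therefore be set aside when each small pattern of returns is served by *some* expanded policy. Our results are the following.

1. On every task, cover pruning is sound, complete, and optimal for a class of heuristics that includes the one of Messa and Pereira. It never expands two policies with equal or symmetric domain-escape signatures (Theorems 1 and 2).
2. For a fixed branching number $r$, it expands polynomially many policies in $N$. On classical tasks it becomes A\* with duplicate detection (Theorem 2). Domain-escape pruning can be exponential for $r=1$, even with a perfect classical heuristic (Theorem 4).
3. If actions have at most two outcomes, a variant expands $N^{(1/3+\varepsilon)r+O_\varepsilon(1)}$ policies, and $r\le k$ (Theorem 3). Domain-escape pruning can expand $\Omega(N^{k-3})$ policies on such tasks.
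4. The exponent $2r+1$ is optimal among local, irrevocable pruning rules for blind AND\* (Theorem 5). Minimizing the policy is W[1]-hard with parameter $r$ (Theorem 6).

As with A\*, these bounds refer to the explicit state space, which may be exponentially larger than the task description. We report no experiments.

Several ingredients come from earlier work. Keeping a node only when it exhibits a new small tuple is novelty pruning (Lipovetzky and Geffner, 2012, 2017). Keeping one partial solution per possible completion is the idea of representative families (Monien, 1985). Our lanes adapt a signature of the same name from Messa and Pereira (2024). Exploiting small cuts of an optimal solution is known for directed Steiner networks (Feldman and Ruhl, 2006; Feldmann and Marx, 2016). There the connectivity demands are part of the input, whereas here each chosen action creates new ones.

### 1.1 Outline

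- Section 2 gives the **background**.
- Section 3 defines **cover pruning** and proves its correctness.
- Section 4 **bounds the search**.
- Section 5 improves the bound for **two outcomes**.
- Section 6 compares with the **state of the art** and proves lower bounds, and Section 7 concludes.

## 2. Background on FOND Planning and Policy-Space Search

We work with the state space of a task $\Pi$. It has a finite set $\mathcal S$ of non-goal states and an initial state $s_I\in\mathcal S$. As in the implementation of Messa and Pereira (2026), all goal states are merged into one state $\top$. An action $a$ applicable to $s$ has a non-empty outcome set $\mathrm{succs}(s,a)\subseteq\mathcal S\cup\{\top\}$. We ignore $a$ at $s$ if its only outcome is $s$, since no solution uses it there.

We write $N$ for the number of non-goal states reachable from $s_I$, and $\|\Pi\|$ for the size of the reachable state space, including its actions. Any explicit state space can be written in STRIPS with one fact per state.

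A *policy* $\pi$ assigns an applicable action $\pi[s]$ to each state of a set $\mathrm{dom}(\pi)\subseteq\mathcal S$. Its size is $|\pi|=|\mathrm{dom}(\pi)|$. We define

$$\mathrm{reach}(\pi)=\{s_I\}\cup\mathrm{dom}(\pi)\cup\bigcup_{s\in\mathrm{dom}(\pi)}\mathrm{succs}(s,\pi[s]),$$

$$\mathrm{escape}(\pi)=\mathrm{reach}(\pi)\setminus\mathrm{dom}(\pi),\qquad \mathrm{remain}(\pi)=\mathrm{escape}(\pi)\setminus\{\top\}.$$

In particular, the empty policy has escape set $\{s_I\}$.

A policy is a *solution* if $\mathrm{remain}(\pi)=\emptyset$ and every mapped state has a $\pi$-trajectory to $\top$. A solution is *optimal* if it has the minimum size, denoted $k$. We set $k=\infty$ for unsolvable tasks. Every state mapped by an optimal solution is reached by it from $s_I$, because the other states could be dropped.

### 2.1 AND\* and Domain-Escape Pruning

AND\* keeps a queue that initially holds the empty policy, and repeatedly removes a policy $\pi$ of least value $f(\pi)$. To *expand* $\pi$, it selects one state $s\in\mathrm{remain}(\pi)$ and inserts $\pi\cup\{s\mapsto a\}$ for every applicable $a$. We call the policies obtainable in this way *candidates*.

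We rely on, and compare with, two results of Messa and Pereira (2026).

- **The concretizer (their Theorem 1).** Given disjoint sets $D$ and $E$, it finds in polynomial time a policy with domain $D$, with all outcomes in $D\cup E$, and under which every state of $D$ reaches $E$, whenever such a policy exists.
- **Domain-escape pruning (their Theorem 2).** Let AND\* expand only the first policy with each signature $\langle\mathrm{dom}(\pi),\mathrm{escape}(\pi)\rangle$, and call the concretizer on removed policies with empty remain set. This search is sound and complete. It is optimal when $f$ is the heuristic $\Delta_\downarrow$ built on LM-cut.

### 2.2 Heuristics

A solution $\pi_*$ *completes* $\pi$ if $\mathrm{reach}(\pi)\subseteq\mathrm{dom}(\pi_*)\cup\{\top\}$ and $\mathrm{succs}(s,\pi_*[s])\subseteq\mathrm{reach}(\pi)$ for every $s\in\mathrm{dom}(\pi)$. We call $f$ *set-admissible* if $f(\pi)\ge|\pi|$ always, and $f(\pi)\le|\pi_*|$ whenever a solution $\pi_*$ completes $\pi$.

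Let $R=\mathrm{reach}(\pi)\setminus\{\top\}$. The *blind* heuristic is $f_0(\pi)=|R|$. Let $h$ be an admissible classical heuristic such as LM-cut, so that every trajectory from $s$ to $\top$ has length at least $h(s)$. Let $h_1\ge h_2\ge\dots$ be its values on $R$. Following Messa and Pereira (2024, Equations 1 and 2),

$$\Delta_\downarrow(\pi)=\max\Big\{|R|,\ \ |R|-1+\min_{e\in\mathrm{escape}(\pi)}h(e),\ \ \max_i\,(i-1+h_i)\Big\}.$$

**Lemma 1.** *Both $f_0$ and $\Delta_\downarrow$ are set-admissible.*

*Proof.* Both are at least $|\pi|$. Let $\pi_*$ complete $\pi$, so that $|R|\le|\pi_*|$. For a non-empty $Y\subseteq R$, take a shortest $\pi_*$-trajectory from $Y$ to $\top$, starting at $y$. It visits at least $h(y)-1$ distinct non-goal states outside $Y$. Hence $|\pi_*|\ge|Y|-1+h(y)$.

Taking the $i$ states of largest $h$-value as $Y$ bounds the third term. The second term is below $|R|$ if $\top\in\mathrm{escape}(\pi)$. Otherwise take $Y=R$. The first step of the trajectory leaves $\mathrm{reach}(\pi)$, so $y\notin\mathrm{dom}(\pi)$, and therefore $y\in\mathrm{escape}(\pi)$. $\square$

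### 2.3 Symmetries and State Selection

A *symmetry* is a permutation $\sigma$ of $\mathcal S\cup\{\top\}$ that fixes $\top$ and maps the outcome sets available at each $s$ onto those available at $\sigma(s)$. Structural symmetries (Winterer et al., 2016) have this property. As in Domshlak et al. (2012), $\sigma$ need not fix $s_I$. We fix any group $H$ of symmetries, possibly the trivial one.

We assume that the state selected for $\pi$ lies in $\mathrm{sel}(\mathrm{escape}(\pi))$. Here $\mathrm{sel}(E)$ is a subset of $E\setminus\{\top\}$, non-empty whenever possible, with $\mathrm{sel}(\sigma(E))=\sigma(\mathrm{sel}(E))$ for $\sigma\in H$. The default $\mathrm{sel}(E)=E\setminus\{\top\}$ permits every selection rule, including history-dependent ones.

## 3. Cover Pruning

### 3.1 Lanes and Tests

A pair $(s,a)$ is *internal* to $\pi$ if $s\in\mathrm{dom}(\pi)$, $a$ is applicable to $s$, and $\mathrm{succs}(s,a)\subseteq\mathrm{reach}(\pi)$. The graph $\Gamma(\pi)$ on $\mathrm{reach}(\pi)$ has an arc from $s$ to every outcome of every internal pair $(s,a)$. It depends only on the domain-escape signature.

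A *lane* of $\pi$ is a pair $(t,e)\in\mathrm{dom}(\pi)\times\mathrm{escape}(\pi)$ with a path from $t$ to $e$ in $\Gamma(\pi)$. A policy is *viable* if every mapped state starts a lane. A non-viable policy has a deadlock that no choice of internal actions can repair.

**Definition 1.** A *test* is a pair $(E,\Lambda)$, where $E$ is a set of states and $\Lambda\subseteq\mathcal S\times E$ is a set of pairs with distinct first components. Its *order* is $|\Lambda|$. A policy *passes* the test if its escape set is $E$ and every pair in $\Lambda$ is one of its lanes.

**Definition 2.** A policy $\pi$ is *$w$-covered* by a set $\mathrm{Done}$ of policies if, for every test of order at most $w$ that $\pi$ passes, some $\pi'\in\mathrm{Done}$ with $|\pi'|\le|\pi|$ passes the image of that test under some $\sigma\in H$.

Both $\pi'$ and $\sigma$ may vary with the test. In this respect covering goes beyond an equivalence between two policies.

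### 3.2 AND\* with Cover Pruning

Algorithm 1 sets covered policies aside. It raises the *level* $w$ when a *guard* says that the current level may be insufficient. A guard is a function $L:\mathbb N\to\mathbb N\cup\{\infty\}$ that takes the value $\infty$ somewhere. Section 4 constructs a suitable guard for every task.

```
Algorithm 1: AND* with Cover Pruning
 1  w := 0;  Queue := {∅};  Wait := ∅;  Done := ∅
 2  loop:
 3      if no π in Queue has f(π) ≤ L(w):
 4          if L(w) = ∞: return ⊥
 5          w := w + 1;  move every policy of Wait to Queue
 6      else:
 7          remove from Queue a policy π with least f(π)
 8          if π is not viable: discard π
 9          else if remain(π) = ∅: return concretizer(dom(π), {⊤})
10          else if π is w-covered by Done: insert π in Wait
11          else: insert π in Done and its successors in Queue
```

### 3.3 Example

Suppose deterministic actions lead from $s_I$ to either $u_1$ or $u_2$, from these to either $v_1$ or $v_2$, and from these to $z$. The only action at $z$ has outcomes $\{v_2,\top\}$. Let $H$ be trivial.

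Four candidates have escape set $\{z\}$, and domain-escape pruning distinguishes all four. Escape pruning may keep only the path through $u_1,v_1$, which gives a solution of size five instead of four.

At level 1, the path through $u_2,v_2$ is not covered by that path, because the lane $(v_2,z)$ is new. Once both have been expanded, they jointly cover the other two paths.

### 3.4 Theoretical Properties

The main step is an exchange argument. Any sufficiently small viable policy that passes the right test can replace a part of an optimal solution.

**Lemma 2.** *Let $s_I\in X\subseteq\mathcal S$. Let $Q$ be a set of applicable pairs $(s,a)$ with $s\in X$ and $\mathrm{succs}(s,a)\subseteq X\cup\{\top\}$. If every state of $X$ reaches $\top$ through pairs of $Q$, then some solution has domain $X$ and uses only pairs of $Q$.*

*Proof.* Map each state to the first action on a shortest such path. Each state then has an outcome closer to $\top$. $\square$

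Fix an optimal solution $\pi_*$ with domain $D$, and write $O(s)=\mathrm{succs}(s,\pi_*[s])$. Let $d(s)$ be the length of a shortest $\pi_*$-trajectory from $s$ to $\top$. Fix $\mathrm{next}(s)\in O(s)$ with $d(\mathrm{next}(s))=d(s)-1$. For any $P\subseteq D$, define

$$F_P=D\setminus P,\qquad E_P=\mathrm{escape}(\pi_*|_P),\qquad T_P=P\cap\bigcup_{u\in F_P}O(u).$$

Thus $T_P$ holds the states of $P$ to which the rest of the solution returns. We have $E_P\subseteq F_P\cup\{\top\}$. If $E_P\subseteq\{\top\}$, then $\pi_*|_P$ is a solution, and so $P=D$.

For $t\in P$, let $\mathrm{exit}_P(t)$ be the first element of $t,\mathrm{next}(t),\mathrm{next}^2(t),\dots$ outside $P$. It lies in $E_P$ and has a smaller $d$-value than $t$. Put

$$\Lambda_P=\{(t,\mathrm{exit}_P(t)):t\in T_P\}.$$

**Definition 3.** A policy $\pi$ *represents* $P$ via $\sigma\in H$ if $\pi$ is viable, $|\pi|\le|P|$, and $\pi$ passes the image of $(E_P,\Lambda_P)$ under $\sigma$.

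In the next two lemmas, a bar denotes the image under $\sigma$.

**Lemma 3.** *If $\pi$ represents $P$ via $\sigma$, then $\mathrm{dom}(\pi)\cap\bar F_P=\emptyset$, and $\pi$ is completed by an optimal solution with domain $\mathrm{dom}(\pi)\cup\bar F_P$. Hence $f(\pi)\le k$ for every set-admissible $f$.*

*Proof.* Let $X=\mathrm{dom}(\pi)\cup\bar F_P$. Since $\mathrm{escape}(\pi)=\bar E_P\subseteq\bar F_P\cup\{\top\}$, we have $\mathrm{reach}(\pi)\subseteq X\cup\{\top\}$. In particular, $s_I\in X$.

Let $Q$ contain the internal pairs of $\pi$ and, for each $u\in F_P$, one pair at $\bar u$ with outcome set $\sigma(O(u))$. All outcomes lie in $X\cup\{\top\}$, because $O(u)\subseteq F_P\cup T_P\cup\{\top\}$ and $\bar T_P\subseteq\mathrm{dom}(\pi)$.

We show by induction on $d(u)$ that $\bar u$ reaches $\top$ through $Q$ for every $u\in F_P$. Let $v=\mathrm{next}(u)$. If $v\in F_P\cup\{\top\}$, the induction hypothesis suffices. Otherwise $v\in T_P$, and a lane leads from $\bar v$ to the image of $\mathrm{exit}_P(v)$. That exit lies in $F_P\cup\{\top\}$ and has a smaller $d$-value, so the hypothesis applies again.

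By viability, every state of $\mathrm{dom}(\pi)$ reaches $\bar E_P$, and hence $\top$. Lemma 2 gives a solution with domain $X$. Therefore

$$k\le|X|\le|\pi|+|F_P|\le k.$$

So the union defining $X$ is disjoint and the solution is optimal. By disjointness, it uses only internal pairs on $\mathrm{dom}(\pi)$, and thus completes $\pi$. $\square$

**Lemma 4.** *Let $\pi$ represent $P$ via $\sigma$, and let $s\in F_P$. Let $a$ be an action at $\bar s$ with outcome set $\sigma(O(s))$. Then $\pi'=\pi\cup\{\bar s\mapsto a\}$ represents $P'=P\cup\{s\}$ via $\sigma$.*

*Proof.* By Lemma 3, $\bar s\notin\mathrm{dom}(\pi)$. So $\pi'$ is a policy and $|\pi'|\le|P'|$. Also, $\Gamma(\pi)$ is a subgraph of $\Gamma(\pi')$.

*Escape set.* For $u\in O(s)$, we have $u\in P$ if and only if $\bar u\in\mathrm{dom}(\pi)$. Indeed, if $u\in P$, then $u\in T_P$. If $u\notin P$, then $\bar u\in\bar F_P\cup\{\top\}$, which avoids $\mathrm{dom}(\pi)$ by Lemma 3. Hence

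$$\mathrm{escape}(\pi')=\big(\bar E_P\cup\sigma(O(s))\big)\setminus\mathrm{dom}(\pi')=\sigma\big((E_P\cup O(s))\setminus P'\big)=\bar E_{P'}.$$

*The lane of $\bar s$.* Let $v=\mathrm{next}(s)$, so that $\Gamma(\pi')$ has an arc from $\bar s$ to $\bar v$. If $v\notin P$, then $v=\mathrm{exit}_{P'}(s)$. If $v\in P$, then $v\in T_P$, and $\Gamma(\pi)$ has a path from $\bar v$ to the image of $\mathrm{exit}_P(v)$. This exit differs from $s$, since its $d$-value is smaller, and so it equals $\mathrm{exit}_{P'}(s)$. In both cases $\bar s$ reaches the image of $\mathrm{exit}_{P'}(s)$.

*The other lanes.* We have $T_{P'}\subseteq T_P\cup\{s\}$. Let $t\in T_P$. If $\mathrm{exit}_P(t)\ne s$, the exit and its lane are unchanged. Otherwise $\mathrm{exit}_{P'}(t)=\mathrm{exit}_{P'}(s)$, and we append the lane of $\bar s$ to the path from $\bar t$ to $\bar s$.

*Viability.* Each state of $\mathrm{dom}(\pi)$ reaches an element of $\mathrm{escape}(\pi)$. That element either stays in the escape set or is $\bar s$, which starts a lane. $\square$

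**Definition 4.** The *prefixes* of $\pi_*$ are the sets obtained from $\emptyset$ by repeatedly passing from $P$ to $P\cup\{s\}$ with $s\in\mathrm{sel}(E_P)$. The *return width* $\omega$ of a solvable task is the minimum, over optimal solutions, of the largest $|T_P|$ over prefixes $P$. A guard is *valid* if the task is unsolvable or $L(w)\le k$ for all $w<\omega$.

**Lemma 5.** *Let $f$ be set-admissible. Suppose that, at the start of an iteration, $(E_P,\Lambda_P)$ has order at most $w$ for every prefix $P$ of $\pi_*$. Then Queue contains a policy with $f$-value at most $k$.*

*Proof.* The empty policy represents $\emptyset$. Among all policies generated so far, choose $\pi$ representing a prefix $P$ of maximum size.

No expanded policy represents $P$. If one did, via $\sigma$, its selected state would be $\sigma(s)$ for some $s\in\mathrm{sel}(E_P)$. By Lemma 4, one of its successors would represent a larger prefix.

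So $\pi$ was not expanded, and it was not discarded because it is viable. Suppose it is in Wait. Since Wait is emptied whenever $w$ changes, $\pi$ was found covered at the current level. Then some expanded policy of size at most $|P|$ passes an image of $(E_P,\Lambda_P)$ under $H$. Expanded policies are viable, so that policy represents $P$, a contradiction.

Hence $\pi$ is in Queue, and $f(\pi)\le k$ by Lemma 3. $\square$

**Theorem 1.** *With any symmetry group $H$, any set-admissible $f$, and any valid guard, Algorithm 1 terminates. It returns an optimal solution if the task is solvable, and $\bot$ otherwise. Every policy it removes has size at most $k$. It never expands two policies whose domain-escape signatures are equal up to a symmetry in $H$.*

*Proof.* A symmetry between two signatures is an isomorphism between their graphs $\Gamma$. Once one of the two policies is in Done, the other is therefore covered at every level. This proves the last claim.

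Consequently, finitely many policies are generated. Each is removed at most once per level, and there are finitely many levels, so the algorithm terminates. At Line 9, viability and Lemma 2 give a solution with domain $\mathrm{dom}(\pi)$, so the concretizer returns one. This proves soundness and settles unsolvable tasks.

Let the task be solvable. While $w<\omega$, we have $L(w)\le k$. So Line 4 does not return, and every removed policy has $f(\pi)\le k$. When $w\ge\omega$, Lemma 5 gives the same two conclusions. Hence every removed policy has $|\pi|\le f(\pi)\le k$, and the algorithm stops at Line 9 with an optimal solution. $\square$

## 4. Bounding the Search

### 4.1 The Tree Guard

**Definition 5.** An *outcome tree* is a finite tree whose nodes are labelled by states, with root label $s_I$. An inner node labelled $s$ has, for some applicable action $a$, one child for each element of $\mathrm{succs}(s,a)\setminus\{s\}$. A *fork* is a node with at least two children, and different forks must have different labels. The *size* of a tree is its number of inner nodes.

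The *branching number* $r$ of the task is the largest number of leaves of an outcome tree of size at most $k$, minus one. The *tree guard* $L_{\mathrm{tree}}(w)$ is the least size of an outcome tree with at least $w+2$ leaves, or $\infty$ if there is none.

Since there are at most $N$ forks, $r\le N^2$. If every action either succeeds in a single way or changes nothing, then $r=0$. If only $q$ reachable states have non-deterministic actions, each with at most $b$ outcomes, then $r\le q(b-1)$.

By definition, $L_{\mathrm{tree}}(w)\le k$ for $w<r$. Moreover, $L_{\mathrm{tree}}(r)>k$ on solvable tasks and $L_{\mathrm{tree}}(r)=\infty$ on unsolvable ones.

### 4.2 Theoretical Properties

**Lemma 6.** *Every candidate of size at most $k$ has at most $r+1$ escape states. On solvable tasks $\omega\le r$, and so the tree guard is always valid.*

*Proof.* Build a tree while generating a candidate. When $s$ is mapped, choose a leaf labelled $s$ and give it the children prescribed by the action. Inner nodes have distinct labels, and every escape state labels a leaf. This gives the first claim.

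For a prefix $P$ of an optimal solution, generate $P$ first and then continue to $D$. The resulting tree has size $k$. Each $t\in T_P$ labels a node created after $t$ was mapped, and that node stays a leaf. Another leaf is labelled $\top$. Thus $|T_P|+1\le r+1$. $\square$

**Lemma 7.** *The value $L_{\mathrm{tree}}(w)$ can be computed in time $2^{O(w)}\|\Pi\|^{O(1)}$.*

*Proof.* A smallest tree with at least $w+2$ leaves has at most $w+1$ forks. Otherwise, removing the children of a deepest inner node would preserve at least $w+1$ forks, and hence $w+2$ leaves. By minimality, its inner nodes split into chains that each end in a fork and repeat no label. Its size is thus at most $(w+1)N$.

We use color coding (Alon et al., 1995). In time $2^{O(w)}N^{O(1)}$, one can list colorings of the states with $w+1$ colors such that every set of at most $w+1$ states is colored injectively by one of them.

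For each coloring, consider trees with any root label whose forks have distinct colors. By increasing size, up to $(w+1)N$, tabulate the attainable combinations of root label, size, set of fork colors, and number of leaves capped at $w+2$. For each action at the root, attach the subtrees one at a time, adding their counts and requiring disjoint color sets. This takes time $2^{O(w)}\|\Pi\|^{O(1)}$. $\square$

**Lemma 8.** *Suppose that, in a run as in Theorem 1, each expanded policy violates Definition 2 on some test with $|E|+|\Lambda|\le m$. Then at most $16c(N+1)^m$ policies are expanded, where $c=\min(k,N)+1$. For $f=f_0$, one may instead take $c$ to be the number of levels at which expansions occur.*

*Proof.* Charge each expansion to such a test. Successive expansions charged to one test have strictly decreasing sizes, so there are at most $\min(k,N)+1$ of them.

The function $f_0$ never decreases from a policy to a successor. Within one level, policies with a common escape set are therefore removed in order of non-decreasing size. Each test is then charged at most once per level.

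Finally, the number of tests is at most

$$\sum_{i+j\le m}\binom{N+1}{i}\binom Nj i^j\ \le\ (N+1)^m\sum_{i,j\ge0}\frac{i^j}{i!\,j!}\ =\ e^e(N+1)^m\ <\ 16(N+1)^m.\qquad\square$$

**Theorem 2 (main theorem).** *Run Algorithm 1 with the tree guard, any symmetry group, any selection rule, and any set-admissible $f$, such as $\Delta_\downarrow$ with LM-cut. On every task, all conclusions of Theorem 1 hold, and at most*

$$16\,c\,(N+1)^{2r+1}$$

*policies are expanded, where $c=\min(k,N)+1$. For $f=f_0$, one may take $c=r+1$. If $H$ is trivial, and $f$ and the selection take polynomial time, the total time is $\|\Pi\|^{O(r+1)}$.*

*Proof.* Theorem 1 applies by Lemma 6.

The level never exceeds $r$. On an unsolvable task, this holds because $L_{\mathrm{tree}}(r)=\infty$. On a solvable task, $r\ge\omega$, so at level $r$ Lemma 5 keeps a policy with $f\le k<L_{\mathrm{tree}}(r)$ in Queue.

By Lemma 6, the tests considered thus have $|E|\le r+1$ and $|\Lambda|\le r$. Lemma 8 gives the bound on expansions.

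For the running time, each generated policy is removed at most $r+1$ times. It passes at most $(1+(r+1)N)^r$ tests of order at most $r$, and its lanes are found by graph search. Lemma 7 bounds the cost of the guard. $\square$

For a classical task and trivial $H$, the level stays at 0. A path is then pruned exactly when it closes a cycle or when a path that is no longer has been expanded with the same end state. This is A\* with duplicate detection and re-opening.

### 4.3 When Escape Pruning Suffices

If a bound $\omega\le p$ is known, we can use the *step guard at $p$*, which equals $0$ below $p$ and $\infty$ from $p$ on. It is valid and requires no exploration of the state space.

**Corollary 1.** *Suppose that every strongly connected component of the reachable state space has at most $q$ states. Let $H$ be trivial, and always select a state from the earliest component in a fixed topological order. Then the step guard at $q-1$ is valid. In particular, if the only cycles are self-loops, escape pruning with re-opening is complete and optimal under this selection rule and any set-admissible $f$.*

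*Proof.* Under this rule, no state of $F_P$ lies in an earlier component than a state of the prefix $P$. An arc from $F_P$ to $P$ must therefore stay within the component of the last mapped state. That component then contains $T_P$ and a state of $F_P$, so $|T_P|\le q-1$.

For $q=1$, every policy is viable. A policy is 0-covered exactly when an expanded policy of no larger size has the same escape set. $\square$

## 5. Improving Cover Pruning with Free Mappings

Lemmas 3 and 4 hold for all subsets $P\subseteq D$, not just for prefixes. We can therefore map states before the policy reaches them, in an order that keeps the tests small. In this section the task is *binary*: each action has at most two outcomes other than the current state.

We use a theorem of Fomin and Høie (2006). For every $\varepsilon>0$, every graph with $n$ vertices and maximum degree at most three has pathwidth at most $(1/6+\varepsilon)n+O_\varepsilon(1)$. The passage from pathwidth to edge cuts in such graphs is classical (see Makedon and Sudborough, 1989), and we include the argument.

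**Lemma 9.** *For every $\varepsilon>0$ there is an integer $C_\varepsilon$ with the following property. The domain of any optimal solution of a binary task can be ordered so that every initial segment $P$ satisfies $|E_P|+|T_P|\le(1/3+\varepsilon)r+C_\varepsilon$.*

*Proof.* Draw an arc from each $s\in D$ to each element of $O(s)\setminus\{s\}$. Let $\rho$ states have two outgoing arcs. The tree from Lemma 6 has $\rho+1$ leaves, so $\rho\le r$. The digraph is connected and has $k+1$ vertices and $k+\rho$ arcs.

*Reducing degrees.* For each vertex $v$ with $j\ge1$ incoming arcs, add a path $v_1,\dots,v_j,v$ and redirect the $i$-th arc to $v_i$. Forget the directions. The resulting graph $G$ is connected, has maximum degree at most three, and has $\rho-1$ more edges than vertices.

Let $n_i$ count its vertices of degree $i$. The vertex $\top$ has degree one, and only $s_I$ can also have degree one. From $n_3-n_1=2(\rho-1)$ we get $n_1+n_3\le2\rho+2$. So $G$ is a subdivision of a multigraph on at most $2\rho+2$ vertices. Delete its loops to obtain $G_1$. Parallel edges do not affect pathwidth, so $G_1$ has a path decomposition with bags of size at most $p=(1/3+\varepsilon)\rho+O_\varepsilon(1)$.

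*Ordering $G_1$.* Scan its edges in the order of the first bag containing both ends. Place a vertex $v$ as soon as $\min(2,\deg v)$ of its edges have been scanned.

After scanning an edge assigned to a bag $B$, consider an edge with exactly one placed end. If it is scanned, charge it to the unplaced end, where it is the only scanned edge. If it is unscanned, charge it to the placed end, where it is the only unscanned edge. Each charged vertex has both scanned and unscanned edges, and thus lies in $B$.

So at most $p$ edges cross this cut. If one edge places two vertices, at most $p+3$ edges cross the cut between them.

*Ordering $G$.* Insert the subdivision vertices of each non-loop edge, in order, between its ends. This enlarges no cut. Then insert the vertices of each loop directly after its base vertex, which adds at most two. Every cut now has at most $p+5$ edges.

Restrict this order to $D$. For an initial segment $P$, take a cut that separates $P$ from $F_P$. Each $v\in T_P\cup(E_P\setminus\{s_I,\top\})$ is the head of an original arc between $P$ and $F_P$. In $G$, that arc becomes a path across the cut, and the paths for different $v$ are edge-disjoint. Hence $|E_P|+|T_P|\le p+7$. $\square$

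Fix a rational $\varepsilon>0$ and let $\beta(x)=\lceil(1/3+\varepsilon)x\rceil+C_\varepsilon$. The *free variant* makes three changes to Algorithm 1.

- The successors of $\pi$ are all policies $\pi\cup\{s\mapsto a\}$ in which $s$ is any reachable non-goal state outside $\mathrm{dom}(\pi)$.
- The order of a test is $|E|+|\Lambda|$.
- The guard is $L(w)=L_{\mathrm{tree}}(x)$ for the largest integer $x\ge0$ with $\beta(x)\le w$, and $0$ if there is none.

**Theorem 3.** *On binary tasks, with any set-admissible $f$, the free variant is sound, complete, and optimal. It expands at most $16(\min(k,N)+1)(N+1)^{\beta(r)}$ policies. Moreover, $r\le k$.*

*Proof.* Take the initial segments from Lemma 9 as prefixes. Their tests have order at most $\beta(r)$.

The proof of Lemma 5 needs only that an expanded representative of a prefix has a successor representing a longer prefix. Such a representative has a non-empty remain set, so its prefix is not $D$. By Lemma 3, the image of the next state belongs to an optimal solution and is thus reachable. Lemma 4 supplies the successor.

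For $w<\beta(r)$, the guard is $0$ or uses some $x<r$, so it is at most $k$. The proof of Theorem 1 now applies with $\beta(r)$ in place of $\omega$.

At $w=\beta(r)$, the guard is at least $L_{\mathrm{tree}}(r)$. As in Theorem 2, the level does not rise further, and Lemma 8 gives the bound.

Finally, a binary outcome tree of size at most $k$ has at most $k+1$ leaves. $\square$

**Note 1.** Let $H$ be trivial, let $f$ take polynomial time, and let the task be solvable. A removed policy passes $(k+1)^{O(r+1)}$ tests of order at most $w$, and each can be looked up in a dictionary. For fixed $\varepsilon$, the free variant thus runs in time $(k+1)^{O(r+1)}N^{(1/3+\varepsilon)r}\|\Pi\|^{O(1)}$.

## 6. Comparison with the State of the Art

The tasks in this section begin with a *corridor* of layers $A_1,\dots,A_m$. Deterministic actions lead from $s_I$ to any state of $A_1$, from each layer to any state of the next, and from $A_m$ to a state $z$.

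### 6.1 Domain-Escape Pruning

**Theorem 4.** *For all $m,M\ge1$, there is a binary task with $N=mM+3$, $k=m+3$, and $r=1$ on which domain-escape AND\* with $\Delta_\downarrow$ expands at least $M^m$ policies. This holds for every admissible $h$, every selection rule, and every tie-breaking rule.*

*Proof.* Take $m$ layers of $M$ states each. Give $z$ one action, with outcomes $\{y,\top\}$, and give $y$ one action, leading to $\top$. The values of $N$, $k$, and $r$ follow.

A candidate that does not map $z$ is a path $s_I=v_0,\dots,v_p$ with $p\le m+1$. Admissibility gives $h(v_j)\le m+2-j$. All three terms of $\Delta_\downarrow$ are therefore at most $m+2<k$.

No other candidate shares the signature of such a path. The search can stop only at a policy with $f\ge k$, so it first expands all these paths. Exactly $M^m$ of them end at $z$. $\square$

For $M=2$, this gives $2^{(N-3)/2}$ expansions, against $O(N^4)$ from Theorem 2. For fixed $k\ge4$, it gives $\Omega(N^{k-3})$. Theorem 3 bounds the expansions on *every* solvable binary task by $N^{(1/3+\varepsilon)k+O_\varepsilon(1)}$.

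### 6.2 Local Pruning Rules

A *local pruning rule* is a deterministic version of AND\*, with $f_0$ and the successors of Section 2.1, that satisfies three conditions.

- On removing a policy, it decides once and for all whether to expand it.
- It returns only solutions whose domain is that of a removed policy with empty remain set.
- Its choices depend only on $N$, on $r$, and on the actions and outcomes at states in the reach sets of the policies removed so far, including the current one.

Escape and domain-escape pruning are of this kind, given local tie-breaking and selection. So is Algorithm 1 with trivial $H$ and the step guard at $r$. All its expansions occur at level $r$, so Lemmas 6 and 8 bound their number by $16(N+1)^{2r+1}$. The tree guard is not local, since it inspects the state space.

**Theorem 5.** *Let $r,M\ge1$.*

*(a) A local rule that is optimal on all tasks with branching number $r$ expands at least $M^{2r+1}$ policies on one such task with $N=(3r+2)M+2$.*

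*(b) A local rule that is optimal on all binary tasks with branching number $r$ expands at least $M^r$ policies on one such task with $N=rM+r+2$.*

*Proof.* (a) Take $r$ layers of $M$ states and further sets $B_0,\dots,B_r$ of $M$ states each. For every tuple in $B_0\times\dots\times B_r$, give $z$ an action with those outcomes. Each $b\in B_j$ has one action, leading to a private state $b'$.

A parameter $\theta=(t_1,\dots,t_r,b_0,\dots,b_r)$, with $t_j\in A_j$ and $b_j\in B_j$, determines the remaining actions. The state $b_0'$ leads to $\top$, the state $b_j'$ leads to $t_j$ for $j\ge1$, and all other primed states have no action. Only $z$ can label a fork, so the branching number is $r$.

Every solution maps $z$ to the action for $(b_0,\dots,b_r)$. Its domain therefore contains $s_I$, $z$, and all $t_j$, $b_j$, and $b_j'$. These states suffice, so they form the unique optimal domain.

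Any candidate with that domain and empty remain set descends from the candidate $\pi_\theta$ that follows $s_I,t_1,\dots,t_r,z$ and has escape set $\{b_0,\dots,b_r\}$. Hence the rule must expand $\pi_\theta$ on the task with parameter $\theta$.

We have $f_0(\pi_\theta)=2r+3$, while every candidate that reaches a primed state has $f_0\ge2r+4$. Policies are removed in non-decreasing order of $f_0$. By locality, the part of the run with $f_0\le2r+3$ is the same for all $\theta$. It must therefore expand all $M^{2r+1}$ policies $\pi_\theta$.

(b) Use the same corridor, and let $z$ lead deterministically to $y_1$. For $\theta=(t_1,\dots,t_r)$ and $j\le r$, give $y_j$ one action with outcomes $\{t_j,y_{j+1}\}$, where $y_{r+1}=\top$. The branching number is $r$.

The unique optimal solution follows $t_1,\dots,t_r$. The candidate that follows these states to $z$ has $f_0=r+2$, while every candidate that reaches $y_1$ has $f_0\ge r+3$. The argument of (a) applies to the $M^r$ choices of $\theta$. $\square$

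By (a), cover pruning is worst-case optimal among local rules, up to a factor depending only on $r$. By (b), no local rule attains the exponent of Theorem 3 when $\varepsilon<2/3$ and $r$ is large.

### 6.3 Arbitrary Algorithms

Souza et al. (2013) prove parameterized hardness results for solution subgraphs of AND/OR graphs. The next result is of the same kind.

**Theorem 6.** *Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm computes $k$ in time $g(r)\|\Pi\|^{O(1)}$ for a computable function $g$.*

*Proof.* Given a graph with vertex classes $A_1,\dots,A_q$, deciding whether a clique meets every class is W[1]-hard with parameter $q$ (Fellows et al., 2009).

Use the classes as corridor layers. Starting at $z$, attach a chain of $\binom q2$ states, one for each pair $i<j$, followed by $\top$. The state for $i<j$ has one action for each edge $uv$ between $A_i$ and $A_j$. Its outcomes are $u$, $v$, and the next state of the chain. Thus $r\le q(q-1)$.

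Every solution maps $s_I$, the whole chain, and at least one vertex per class. One vertex per class suffices exactly when these vertices form a clique. So $k=1+q+\binom q2$ if and only if such a clique exists. $\square$

## 7. Conclusion and Future Work

Optimal policy-space search does not have to distinguish all domains. Cover pruning keeps the guarantees of domain-escape pruning, extends them to symmetries, and is polynomial in the state space for every fixed branching number. For blind search, its exponent is the best possible among local pruning rules. On binary tasks, free mappings lower the exponent further.

Three questions remain. The tree guard can exceed the level needed when there are many forks but few simultaneous returns, so sharper guards would be useful. We do not know whether the coefficient $1/3$ in Theorem 3 is best possible. Finally, the benefit of low levels on the standard benchmarks has yet to be measured.

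## References

- Alon, N., Yuster, R., Zwick, U., 1995. Color-coding. *Journal of the ACM* 42.
- Aminof, B., Nguyen, T.K., Rubin, S., 2026. FONDANT: Strong and best-effort planning via antichains. arXiv:2609.35160.
- Cimatti, A., Pistore, M., Roveri, M., Traverso, P., 2003. Weak, strong, and strong cyclic planning via symbolic model checking. *Artificial Intelligence* 147.
- Domshlak, C., Katz, M., Shleyfman, A., 2012. Enhanced symmetry breaking in cost-optimal planning as forward search. *ICAPS*.
- Feldman, J., Ruhl, M., 2006. The directed Steiner network problem is tractable for a constant number of terminals. *SIAM Journal on Computing* 36.
- Feldmann, A.E., Marx, D., 2016. The complexity landscape of fixed-parameter directed Steiner network problems. *ICALP*. arXiv:1707.06808.
- Fellows, M.R., Hermelin, D., Rosamond, F., Vialette, S., 2009. On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science* 410.
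- Fomin, F.V., Høie, K., 2006. Pathwidth of cubic graphs and exact algorithms. *Information Processing Letters* 97.
- Geffner, T., Geffner, H., 2018. Compact policies for fully observable non-deterministic planning as SAT. *ICAPS*.
- Hart, P.E., Nilsson, N.J., Raphael, B., 1968. A formal basis for the heuristic determination of minimum cost paths. *IEEE Transactions on Systems Science and Cybernetics* 4.
- Lipovetzky, N., Geffner, H., 2012. Width and serialization of classical planning problems. *ECAI*.
- Lipovetzky, N., Geffner, H., 2017. Best-first width search: Exploration and exploitation in classical planning. *AAAI*.
- Makedon, F., Sudborough, I.H., 1989. On minimizing width in linear layouts. *Discrete Applied Mathematics* 23.
- Messa, F., Pereira, A.G., 2023. A best-first search algorithm for FOND planning and heuristic functions to optimize decompressed solution size. *ICAPS*.
- Messa, F., Pereira, A.G., 2024. Policy-space search: Equivalences, improvements, and compression. arXiv:2403.19883, earlier version of the next entry.
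- Messa, F., Pereira, A.G., 2026. Planning with uncertainty: Symmetries, policy inference, and solution compression. *Artificial Intelligence*. doi:10.1016/j.artint.2026.104574.
- Monien, B., 1985. How to find long paths efficiently. *Annals of Discrete Mathematics* 25.
- Muise, C., McIlraith, S.A., Beck, J.C., 2024. PRP rebooted: Advancing the state of the art in FOND planning. *AAAI*.
- Souza, U.S., Protti, F., Dantas da Silva, M., 2013. Revisiting the complexity of and/or graph solution. *Journal of Computer and System Sciences* 79.
- Winterer, D., Wehrle, M., Katz, M., 2016. Structural symmetries for fully observable nondeterministic planning. *IJCAI*.

## Appendix A. Glossary of Symbols and Functions

| Symbol | Meaning |
|---|---|
| $N$ | Number of reachable non-goal states |
| $k$ | Size of an optimal solution |
| $r$ | Branching number (Definition 5) |
| $\omega$ | Return width (Definition 4) |
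| $w$, $L$ | Current level and guard |
| $H$ | Group of symmetries |
| $\Gamma(\pi)$ | Graph of the internal pairs of $\pi$ |
| $(E,\Lambda)$ | Test: an escape set and required lanes |
| $F_P$, $E_P$, $T_P$ | Unmapped part, escape set, and return states of a subset $P$ of an optimal domain |
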